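# The Beckmann Problem with a Rough Random Cost: A Threshold at Smoothness 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the cost function alone can prevent optimal flows in the Beckmann problem from having a density. For lognormal costs of Matérn smoothness $\nu$, in any dimension $d\ge2$, the answer changes at $\nu=3/2$. For $\nu<3/2$, almost surely every optimal flow between any two marginals is concentrated on a set of Hausdorff dimension less than $d$. In this range the error of $L^\alpha$-regularization is worse than linear by a power of the regularization parameter, even for smooth marginals. For $\nu>3/2$, almost surely all optimal flows that avoid the boundary inherit $L^p$ bounds from their marginals, although the cost need not be of class $C^{1,1}$.

## 1 Introduction

Let $\mu^+,\mu^-$ be probability measures on a compact domain $\Omega\subset\mathbb R^d$, let $\mu:=\mu^+-\mu^-$, and let $w>0$ be a continuous cost. The Beckmann problem is

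$$V_0:=\min\Big\{\int_\Omega w\,d|q| \;:\; q\in\mathcal M(\Omega;\mathbb R^d),\ \operatorname{div}q=\mu\Big\}.\tag{BP}$$

Lorenz, Mahler and Meyer [16] add an $L^\alpha$ penalty to this problem, because singular marginals can lead to flows without a density. For $w\equiv1$ on a convex domain this is the only obstruction, since marginals in $L^p$ give a flow in $L^p$. However, [16] allows any continuous cost. This raises the question of whether the cost can also make the flow singular, and how rough a typical cost must be to do so.

We answer this for $w=e^X$, where $X$ is a stationary Gaussian field with just under $\nu$ derivatives. The following statements hold almost surely, simultaneously for all marginals. In particular, the marginals may depend on $w$.

- If $\nu<3/2$, there is $a>0$, depending only on $w$ and $\Omega$, such that every solution of (BP) is concentrated on a set of Hausdorff dimension at most $d-a$ (Theorem 5.5). If $\mu$ does not vanish in the interior of $\Omega$, regularization with parameter $\varepsilon$ changes the value by at least a multiple of $\varepsilon^{1/(1+a(\alpha-1))}$ (Theorem 5.6).
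- If $\nu>3/2$, solutions supported in the interior of $\Omega$ lie in $L^p$ whenever the marginals do (Theorem 4.1). For $p=\alpha$ the regularization error is then $O(\varepsilon)$ (Corollary 4.2).

The threshold can be guessed as follows. Moving a segment of length $\ell$ sideways by $h$ costs about $h^2/\ell$ in length. It changes the contribution of the modes of wavelength $h$ by about $h^{\nu+1/2}\ell^{1/2}$. These effects balance at $\ell=h^{1-2\nu/3}$, which tends to zero with $h$ exactly when $\nu<3/2$. The difficulty is that the flow lines depend on the field that is being integrated along them.

### 1.1 Notation and problem statement

The divergence constraint means $-\int\nabla\phi\cdot dq=\int\phi\,d\mu$ for all $\phi\in C^1(\mathbb R^d)$. For $1<\alpha<\frac d{d-1}$ the regularized problem of [16] is

$$V_\varepsilon:=\min\Big\{\int_\Omega w|q|\,dx+\frac\varepsilon\alpha\|q\|_{L^\alpha}^\alpha\;:\;\operatorname{div}q=\mu\Big\}.\tag{BP$_\varepsilon$}$$

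It is feasible by Morrey's inequality and the Hahn–Banach theorem. We denote its unique solution by $q_\varepsilon$.

We write $h_n:=2^{-n}$ and call integer powers of two *dyadic*. For a kernel $F$ we set $F_h:=h^{-d}F(\cdot/h)$. We fix a smooth probability density $\rho$ supported in the unit ball $B_1$, and $\operatorname{avg}$ denotes a Lebesgue average. An *arc* is a Lipschitz curve in $\Omega$ with $|\dot\gamma|=1$ a.e. For any Lipschitz curve we put $\mathcal W(\gamma):=\int w(\gamma)|\dot\gamma|\,dt$.

Let $\widehat\Omega$ be a closed ball containing all points within distance $3$ of $\Omega$. Minimizing $\mathcal W$ over curves in $\Omega$ and in $\widehat\Omega$ defines metrics $\mathsf d_\Omega$ and $\mathsf d$, respectively.

**Assumption 1.1.** We have $d\ge2$, and $\Omega$ is the closure of a bounded connected Lipschitz domain. The cost is $w=e^X$, where $X$ is a continuous centered Gaussian field on $\mathbb R^d$ with

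$$\mathbb E[X(x)X(y)]=\int e^{i\mathbf k\cdot(x-y)}S(\mathbf k)\,d\mathbf k,\qquad c\,(1+|\mathbf k|)^{-2\nu-d}\le S(\mathbf k)\le C\,(1+|\mathbf k|)^{-2\nu-d}.$$

Here $\nu>0$ and $\nu\ne3/2$.

This includes the Matérn fields of smoothness $\nu$, with any variance and correlation length.

We use two standard facts on a separable centered Gaussian process $(Z_i)$, see [1, 15]. *Dudley's bound* states that $\mathbb E\sup_i|Z_i-Z_{i_0}|\le C\int_0^\infty\sqrt{\log N(t)}\,dt$, where $N(t)$ is the covering number in the $L^2$ metric. *Gaussian concentration* states that $\sup_i Z_i$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2s^2}$, where $s^2=\sup_i\operatorname{Var}Z_i$.

### 1.2 Related Work

For constant cost, absolute continuity of the flow is due to Ambrosio [2] and Feldman and McCann [11]. The $L^p$ bounds are due to De Pascale, Evans and Pratelli [7, 8] and Santambrogio [18]. The weighted versions known to us require at least $w\in C^{1,1}$, see for instance Dweik and Górny [10] for marginals on the boundary. Theorem 4.1 goes below this regularity. Its last step follows the argument of [18].

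The closest probabilistic result is due to Colombo, Hess-Childs and Rowan [6]. They prove well-posedness of ODEs with multiscale random velocity fields of Hölder exponent above $1/2$, away from the zeros of the field, and give ill-posed examples below $1/2$. The force $\nabla X$ in the geodesic equation has regularity $\nu-1$, so the two thresholds correspond. Cancellation of fine scales along curves is the common mechanism, and it also underlies regularization by noise [5]. Our statements are of a different kind. They concern all minimizing flows at once, and they include $\nu\le1$, where the geodesic equation has no classical meaning.

The balance described above is the Flory argument for elastic lines in random media. Dembin, Elboim and Peled [9] prove the resulting fluctuation exponents for a lattice model with fractional Brownian disorder and prescribed boundary values. Their Hurst parameter corresponds formally to $\nu+1/2$. Geodesics of smooth random metrics are studied in [14], and confluence of geodesics in planar Liouville quantum gravity is proved in [12]. We are not aware of earlier work on the singularity of optimal flows for continuous random costs.

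We also borrow three techniques: testing optimality with translations, as in congested transport [4], adaptive dyadic partitions [3], and estimating dimension by entropy increments [13].

### 1.3 Organization

Section 2 decomposes flows into curves and the cost into independent layers. Section 3 proves estimates that hold along all almost minimizing curves. Sections 4 and 5 treat $\nu>3/2$ and $\nu<3/2$, and Section 6 lists what remains open. A covering lemma is proved in the appendix.

## 2 Flow Lines and Layers of the Cost

### 2.1 Decomposition of Flows

For a function $u$ that is $1$-Lipschitz with respect to $\mathsf d_\Omega$ and an arc $\gamma$ from $x$ to $y$, let

$$\Delta_u(\gamma):=\mathcal W(\gamma)-u(y)+u(x)\ge0 .$$

This quantity does not increase when we pass to a subarc. Note that $u$ is Lipschitz in the Euclidean sense, with $|\nabla u|\le w$ a.e.

**Lemma 2.1.** *Given $\mu^\pm$, there is such a function $u$ with the following property. If $q$ solves (BP) or (BP$_\varepsilon$), there is a measure $Q$ on arcs, whose initial and final distributions are the positive and negative parts of $\mu$, such that*

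$$|q|=\int\gamma_\#(dt)\,dQ(\gamma),\qquad \int w\,d|q|=V_0+\int\Delta_u\,dQ .$$

*Proof.* By Smirnov's theorem [20, 17], $q=q^c+q^a$ with $|q|=|q^c|+|q^a|$ and $\operatorname{div}q^c=0$. Here $q^a$ is a superposition of arcs without cancellation, with the stated endpoint distributions. Minimality forces $q^c=0$.

Let $W_1$ be the transport cost for $\mathsf d_\Omega$. Kantorovich–Rubinstein duality [19] provides $u$ with $-\int u\,d\mu=W_1$, so that $\int w\,d|q|=W_1+\int\Delta_u\,dQ$. Superposing minimizing curves along an optimal plan gives $V_0\le W_1$. Hence $V_0=W_1$. ∎

### 2.2 Decomposition of the Cost

Write $X=\sum_{n\ge0}\xi_n$ with independent smooth stationary fields $\xi_n$. They are obtained by restricting $S$ to $\{|\mathbf k|<1\}$ for $n=0$ and to $\{2^{n-1}\le|\mathbf k|<2^n\}$ for $n\ge1$. Set

$$X_n:=\sum_{m\le n}\xi_m,\qquad w_n:=e^{X_n},\qquad f_n:=w_n-w_{n-1},\qquad w_{-1}:=0,\qquad w_\infty:=w .$$

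Define $\mathcal W_n$ and $\mathsf d_n$ like $\mathcal W$ and $\mathsf d$, with $w_n$ in place of $w$. We fix exponents

$$\min\{\tfrac{4\nu}3,2\}<b<\min\{\nu+\tfrac12,2\nu\},\qquad \tfrac b2<\nu'<\nu,\qquad\beta:=\min\{\tfrac b2,1\}.$$

Thus $4\nu/3<b<2$ if $\nu<3/2$, and $b>2$ if $\nu>3/2$.

For $\Lambda\in\mathbb N$, let $G_\Lambda$ be the event that

$$\|\nabla^j\xi_n\|_{L^\infty(\widehat\Omega)}\le\Lambda h_n^{\nu'-j}\qquad\text{for all }n\ge0,\ 0\le j\le3.\tag{2.1}$$

Sobolev's inequality on cubes of side $h_n$ gives $\mathbb E\|h_n^j\nabla^j\xi_n\|_{L^\infty(\widehat\Omega)}^p\le C_ph_n^{\nu p-d}$ for all large $p$. By the Borel–Cantelli lemma, $\bigcup_\Lambda G_\Lambda$ has full probability. We therefore fix $\Lambda$, and from now on "almost surely" means almost surely on $G_\Lambda$.

The constants $c,C$ are deterministic and may depend on $\Lambda$. The letter $K$ denotes finite random constants. Unless indicated, none of these depend on scales, curves, lengths of curves or marginals. When we condition on $\xi_0,\dots,\xi_n$, we fix values satisfying (2.1) and leave the other layers unconditioned.

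On $G_\Lambda$, the functions $X_n$ and $X$ are uniformly bounded in $C^{0,\beta}(\widehat\Omega)$. Moreover, on $\widehat\Omega$ and for $j\le3$,

$$|\nabla^jw_n|\le Ch_n^{-j},\qquad|\nabla^j f_n|\le Ch_n^{\nu'-j},\qquad|\nabla^j(f_{n+1}-w_n\xi_{n+1})|\le Ch_n^{b-j}.\tag{2.2}$$

Integration along a fixed curve gains half a power of $h_m$.

**Lemma 2.2.** *Let $y$ be a deterministic curve with $|y(t)-y(s)|\ge c|t-s|-6h_m$, and let $A\in L^2(dt)$. Then for every multi-index $j$ with $|j|\le3$,*

$$\operatorname{Var}\int A(t)\,h_m^{|j|}\,\partial^j\xi_m(y(t))\,dt\le Ch_m^{2\nu+1}\|A\|_{L^2}^2 .$$

*Proof.* With $h=h_m$, the variance is at most

$$Ch^{2\nu+d}\int e^{-h^2|\mathbf k|^2}\Big|\int Ae^{i\mathbf k\cdot y}dt\Big|^2d\mathbf k=Ch^{2\nu}\iint A(t)A(s)e^{-|y(t)-y(s)|^2/4h^2}\,ds\,dt .$$

The last kernel has integral at most $Ch$ in each variable, so Schur's test applies. ∎

## 3 A Priori Estimates along Geodesics

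The *excess* of an arc $\gamma:[0,L]\to\Omega$ is $\mathcal W(\gamma)-\mathsf d(\gamma(0),\gamma(L))$. Suppose that $L\le1$ and that the excess is at most $h_n^2$. Comparing subarcs with their chords gives

$$|t-s|\le(1+C_0|t-s|^\beta)\,|\gamma(t)-\gamma(s)|+C_0h_n^2\tag{3.1}$$

with a deterministic $C_0$. Let $\mathcal C_n(L)$ be the deterministic class of all arcs of length $L$ satisfying (3.1). With $c_0:=1/(2+2C_0)$, these arcs satisfy $|\gamma(t)-\gamma(s)|\ge2c_0|t-s|-h_n$.

We measure the effect of the $m$-th layer on $\gamma$ and its translates by

$$g_m(\gamma):=\sup_{I,p}\Big(\Big|\int_If_m(\gamma+p)\,dt\Big|+h_m^2\Big|\int_I\nabla^2f_m(\gamma+p)\,dt\Big|\Big).$$

Here $I$ ranges over the subintervals of $[0,L]$, and $p(t)=p_0+tp_1$ with $|p_0|\le2$ and $|p_1|\le c_0$. By (2.2), $g_m\le Ch_m^{\nu'}$. For $N\in\{n,\infty\}$ let

$$\Sigma_{n,N}(\gamma):=\sum_{m\le N}\min\{1,4^{m-n}\}\,g_m(\gamma).$$

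**Lemma 3.1.** *Let $\gamma$ be an arc of length $L\le1$, and let $h=h_n$, $N\in\{n,\infty\}$ and $r\ge h/c_0$.*

1. *Let $\chi(t)=\min\{1,t/r,(L-t)/r\}$ with $r\le L/2$, or $\chi(t)=t/L$ with $r=L$. Then for $|z|\le h$,*
$$\mathcal W_N(\gamma+\chi z)+\mathcal W_N(\gamma-\chi z)-2\mathcal W_N(\gamma)\le C\big(h^2/r+h^{2\beta}+\Sigma_{n,N}(\gamma)\big).$$
2. *Let $r\le L/2$, and let $u$ be Lipschitz with $|\nabla u|\le w_N$ a.e. on an open set containing all points within distance $h$ of $\gamma$. Put $v:=\nabla u/w_N$ and $\Delta:=\mathcal W_N(\gamma)-u(\gamma(L))+u(\gamma(0))$. Then*
$$\int_r^{L-r}\operatorname*{avg}_{z\in B_h}\big(1-v(\gamma+z)\cdot\dot\gamma\big)\,dt\le C\big(\Delta+h^2/r+h^{2\beta}+\Sigma_{n,N}(\gamma)\big).$$

*Proof.* 1. We use $|\dot\gamma\pm\dot\chi z|\le1\pm\dot\chi\,z\cdot\dot\gamma+\frac12\dot\chi^2|z|^2$. The last term contributes at most $Ch^2/r$. Since $\int|\dot\chi|\le2$ and $w_N\in C^{0,\beta}$, the two middle terms together contribute at most $Ch^{1+\beta}\le Ch^{2\beta}$.

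It remains to bound $\int[f_m(\gamma+\chi z)+f_m(\gamma-\chi z)-2f_m(\gamma)]\,dt$ on each interval where $\chi$ is affine. For $m>n$ it is at most $4g_m$. For $m\le n$ it equals

$$\int_{-1}^1(1-|s|)\int\chi^2\,\nabla^2f_m(\gamma+s\chi z)(z,z)\,dt\,ds .$$

On such an interval $\chi^2$ is monotone with values in $[0,1]$, so it is an average of characteristic functions of intervals. This gives the bound $4^{m-n}g_m$.

2. Along any curve in the given open set, the increment of $u$ is at most $\mathcal W_N$. We use this where $\chi<1$. Where $\chi=1$ we use the chain rule, which is valid for a.e. $z$ by Fubini's theorem. This gives

$$\mathcal W_N(\gamma+\chi z)-u(\gamma(L))+u(\gamma(0))\ge c\int_r^{L-r}\big(1-v(\gamma+z)\cdot\dot\gamma\big)\,dt .$$

Add the inequalities for $z$ and $-z$, apply the first part, and average. ∎

The second part controls directions, because $|v-\tau|^2\le2(1-v\cdot\tau)$ whenever $|v|\le1=|\tau|$.

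We now introduce families of arcs that are determined by $\xi_0,\dots,\xi_n$ alone:

$$\mathcal E_n(\gamma):=h_n^{2\beta}+\mathcal W_n(\gamma)-\mathsf d_n(\gamma(0),\gamma(L))+\Sigma_{n,n}(\gamma),\qquad\Gamma_n(L,E):=\{\gamma\in\mathcal C_n(L):\mathcal E_n(\gamma)<E\}.$$

The functionals involved are continuous in the uniform norm on the separable set $\mathcal C_n(L)$. Hence the events considered below are measurable. The next lemma shows that these families are small.

**Lemma 3.2.** *Let $n\ge1$, $L\le1$, $E>0$ and $0<\eta\le1$. Then $\Gamma_n(L,E)$ is a union of at most*

$$\exp\big(C\eta^{-3/2}(\sqrt{LE}/h_n+n)\big)$$

*sets of diameter at most $\eta h_n$ in the uniform norm.*

The proof is given in the appendix. The lemma allows us to control the next layer on a whole family at once.

**Lemma 3.3.** *Almost surely, for all $n\ge0$, all dyadic $L\le1$ and all $\gamma\in\mathcal C_n(L)$,*

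$$g_{n+1}(\gamma)\le K\big(h_n^\nu L^{3/4}\mathcal E_n(\gamma)^{1/4}+h_n^b\big).\tag{3.2}$$

*Moreover, $\mathsf d\le\mathsf d_n+Kh_n^{2\beta}$ on $\Omega\times\Omega$.*

*Proof.* It suffices to consider large $n$. Let $h=h_n$ and condition on $\xi_0,\dots,\xi_n$. Let $F$ be $w_n\xi_{n+1}$ or an entry of $h^2\nabla^2(w_n\xi_{n+1})$. Consider the Gaussian process

$$Z(\gamma,p,I):=\int_IF(\gamma+p)\,dt,\qquad\gamma\in\Gamma_n(L,E).$$

By (2.2), both $F$ and $h\nabla F$ are sums of terms $h^{|j|}\partial^j\xi_{n+1}$ with bounded deterministic coefficients. By Lemma 2.2, the standard deviation of $Z$ is at most $Ch^{\nu+1/2}\sqrt L$.

Suppose that two curves $\gamma+p$ and $\gamma'+p'$ differ by at most $\eta h$, and the endpoints of $I$ and $I'$ by at most $\eta^2L$. Then the corresponding values of $Z$ differ by at most $C\eta h^{\nu+1/2}\sqrt L$ in $L^2$. To see this, integrate $\nabla F$ along the linear interpolation of the two curves and apply Lemma 2.2 to each interpolating curve. Lemma 3.2 and Dudley's bound now give

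$$\mathbb E\sup|Z|\le Ch^{\nu+1/2}\sqrt L\,\big(\sqrt{LE}/h+n\big)^{1/2}\le C\big(h^\nu L^{3/4}E^{1/4}+h^b\big).$$

The supremum exceeds its mean by $h^b$ with probability at most $2\exp(-ch^{2b-2\nu-1}/L)$. Since $h^2\le\mathcal E_n\le C$, only $O(n)$ dyadic values of $E$ are needed. As $2b<2\nu+1$, the probabilities are summable over $n$, $L$ and $E$. The Borel–Cantelli lemma and the last bound in (2.2) yield (3.2).

For the second claim, take an $h^2$-net of $\Omega$ with at most $Ch^{-2d}$ points. Join each pair of its points by a $\mathsf d_n$-minimizing curve $y$ of unit speed. These curves have bounded length and satisfy $|y(t)-y(s)|\ge c|t-s|$. By Lemma 2.2, the integral of $w_n(X-X_n)$ along $y$ has conditional variance at most $Ch^{2\nu+1}$. Almost surely, all these integrals are therefore at most $h^b$ for large $n$. Since $w=w_n+w_n(X-X_n)+O(h^b)$, we obtain $\mathsf d\le\mathsf d_n+C(h^b+h^2)$. ∎

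For a geodesic, $\mathcal E_n$ is in turn controlled by the numbers $g_m$. The exponent $1/4$ in (3.2) lets us close this circle.

**Proposition 3.4.** *There is a deterministic $\kappa\ge2$ such that almost surely the following holds. Let $\gamma$ be an arc of dyadic length $L\le1$ whose excess is at most $h_k^\kappa$. Then for all $n\le k$ we have $\gamma\in\mathcal C_n(L)$ and*

$$\mathcal E_n(\gamma)+\Sigma_{n,\infty}(\gamma)\le K\big(Lh_n^{4\nu/3}+h_n^{2\beta}\big).$$

*Proof.* Choose an integer $j\ge1$ with $j(2\nu'-b)\ge b$ and set $\kappa:=2j$. For $n\le jk$ the excess is at most $h_n^2$, so $\gamma\in\mathcal C_n(L)$. We have $|\mathcal W(\gamma)-\mathcal W_n(\gamma)|\le\sum_{m>n}g_m$. Together with the second claim of Lemma 3.3, this gives

$$\mathcal E_n\le Kh_n^{2\beta}+\Sigma_{n,\infty}\qquad(n\le jk).\tag{3.3}$$

Define

$$e_n:=Lh_n^{4\nu/3}+h_n^b,\qquad\hat e_n:=Lh_n^{4\nu/3}+h_n^{2\beta},\qquad\pi_n:=2^{b(n-k)_+/2},\qquad\Theta:=\sup_n\frac{g_n}{\pi_ne_n}.$$

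For $n\ge jk$, the choice of $j$ gives $g_n\le Ch_n^{\nu'}\le C\pi_ne_n$. The same bound holds for $n=0$. In particular $\Theta<\infty$.

Summing geometric series shows that

$$\Sigma_{n,\infty}\le C\Theta\pi_n\hat e_n.\tag{3.4}$$

For the terms $m>n$ this uses $b/2<\min\{b,4\nu/3\}$. For the terms $m\le n$ it uses that $b$ and $4\nu/3$ are either both less than $2$ or both greater than $2$.

Next, $h_n^\nu L^{3/4}\hat e_n^{1/4}\le Ce_n$. If $\nu<3/2$, this holds because $\hat e_n=e_n$ and $h_n^\nu L^{3/4}\le e_n^{3/4}$. If $\nu>3/2$, it holds because $\hat e_n\le2h_n^2$ and $b<\nu+1/2$.

Inserting (3.3) and (3.4) into (3.2) thus yields $g_{n+1}\le K(1+\Theta)^{1/4}\pi_{n+1}e_{n+1}$ for $n<jk$. Hence $\Theta\le K(1+\Theta)^{1/4}$, and so $\Theta\le K$. Since $\pi_n=1$ for $n\le k$, the claim follows from (3.3) and (3.4). ∎

## 4 Summability above the Threshold

For $\nu>3/2$, Proposition 3.4 gives $\Sigma_{n,\infty}\le Kh_n^2$ along minimizing arcs. This replaces a bound on the Hessian of $w$.

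**Theorem 4.1.** *Let Assumption 1.1 hold with $\nu>3/2$. Almost surely, for every $r_0>0$ there is $K_{r_0}<\infty$ with the following property. If $1\le p\le\infty$, $\mu^\pm\in L^p(\Omega)$, and $q$ solves (BP) with $\operatorname{dist}(\operatorname{supp}q,\partial\Omega)\ge r_0$, then $q$ has a density and*

$$\|q\|_{L^p}\le K_{r_0}\big(\|\mu^+\|_{L^p}+\|\mu^-\|_{L^p}\big).$$

*Proof.* Let $u$ and $Q$ be as in Lemma 2.1. We may assume that all arcs lie in $\operatorname{supp}q$ and satisfy $\Delta_u=0$. In particular their lengths are at most $C$.

*1. Semiconcavity.* Choose $r_1\in(0,1]$, depending only on $r_0$ and $\Lambda$, such that $\mathsf d$-minimizing curves from any $y\in\operatorname{supp}q$ to any $x\in B_{2r_1}(y)$ lie in $\Omega$. For $x\ne y$, consider the final piece of such a curve with dyadic length $L\in(|x-y|/4,|x-y|/2]$. We apply Proposition 3.4 and Lemma 3.1(1) to it, with $\chi=t/L$ and $h_n/2<|z|\le h_n$. This gives

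$$\mathsf d(y,x+z)+\mathsf d(y,x-z)-2\mathsf d(y,x)\le K\frac{|z|^2}{|x-y|}\qquad\text{for }|z|\le c|x-y|.\tag{4.1}$$

*2. Monotonicity.* Let $x=\gamma(t)$ and $y=\gamma(t+r)$ lie on one of the arcs, where $r\le r_1$, $t>0$ and $|\dot\gamma(t)|=1$. Then $\mathsf d(x,y)=u(y)-u(x)$ and $|x-y|\ge cr$. By (4.1), $\mathsf d(y,\cdot)$ is semiconcave with constant $K/r$ on a ball $B_{cr}(x)$. So there is a vector $P$ such that, for $x'$ in this ball,

$$u(x')\ge u(y)-\mathsf d(y,x')\ge u(x)+P\cdot(x'-x)-K|x'-x|^2/r .$$

This forces $|P|\le w(x)$. Taking $x'=\gamma(t-s)$ with $s\downarrow0$ gives $P\cdot\dot\gamma(t)\ge w(x)$. Hence $P=w(x)\dot\gamma(t)$. Adding the inequalities for two such pairs $(x,P)$ and $(x',P')$, we find

$$(P-P')\cdot(x-x')\ge-K|x-x'|^2/r.\tag{4.2}$$

For $|x-x'|\ge cr$ this holds trivially.

*3. Density bound.* For dyadic $R\le C$, consider the first halves of the arcs with length in $(2R,4R]$. Reparametrize them as curves $\tilde\gamma(s)$ with velocity $w\dot\gamma$, so that $s\le CR$. By (4.2) with $r=\min\{R,r_1\}$ and Gronwall's lemma, the map $T:\tilde\gamma(s)\mapsto\tilde\gamma(0)$ is well defined and $K_{r_0}$-Lipschitz for each $s$. We extend it to $\mathbb R^d$.

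Let $\sigma_{R,s}$ be the distribution of $\tilde\gamma(s)$ under $Q$, restricted to those first halves that are still defined at time $s$. Then $T_\#\sigma_{R,s}\le\mu^+$. For compact $B$, the area formula gives

$$\sigma_{R,s}(B)\le\mu^+(T(B))\le K_{r_0}^d\int_B\mu^+\circ T\,dx .$$

Thus $\sigma_{R,s}$ has a density bounded by $K_{r_0}^d\,\mu^+\circ T$. For $p<\infty$ it follows that

$$\int\sigma_{R,s}^p\,dx\le K_{r_0}^{d(p-1)}\int(\mu^+)^{p-1}\circ T\,d\sigma_{R,s}\le K_{r_0}^{d(p-1)}\int(\mu^+)^p\,dx ,$$

and the case $p=\infty$ is immediate. The first halves contribute at most $C\sum_R\int_0^{CR}\sigma_{R,s}\,ds$ to $|q|$, and $\sum_RR\le C$. The second halves are treated in the same way, using $-u$ and $\mu^-$. ∎

**Corollary 4.2.** *Suppose that the hypotheses of Theorem 4.1 hold with $p=\alpha$. Then $q_\varepsilon$ converges strongly in $L^\alpha$ to the solution $q^*$ of (BP) with least $L^\alpha$ norm, and $V_\varepsilon=V_0+\frac\varepsilon\alpha\|q^*\|_{L^\alpha}^\alpha+o(\varepsilon)$.*

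*Proof.* By Theorem 4.1, $q^*$ exists. Comparing $q_\varepsilon$ with $q^*$ gives $\|q_\varepsilon\|_{L^\alpha}^\alpha\le\frac\alpha\varepsilon(V_\varepsilon-V_0)\le\|q^*\|_{L^\alpha}^\alpha$. So every weak cluster point of $(q_\varepsilon)$ solves (BP) and equals $q^*$. The norms converge, and uniform convexity gives strong convergence. ∎

**Remark 4.3.** The support condition excludes mass sliding along $\partial\Omega$, which already occurs for $w\equiv1$ in nonconvex domains. It holds, for example, if both marginals are supported in a ball that is small compared with its distance to $\partial\Omega$.

## 5 Singularity below the Threshold

In this section $\nu<3/2$. For $h=h_n$ we write

$$\theta:=h^{2\nu/3},\qquad\ell:=h/\theta .$$

Then $h\ll\ell\ll1$, $h^\beta=o(\theta)$ and $h^{\nu+1/2}=\theta^2\ell^{1/2}$.

The argument is a coarse-grained version of the Raychaudhuri equation, in which curvature drives the second derivative of the density along a family of geodesics. We first show that the curvature at scale $h$ is large along every geodesic. We then deduce that the flow cannot be close to uniform at scale $h$.

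### 5.1 Oscillation of the Cost along Geodesics

Fix a real radial Schwartz function $\varphi\ne0$ whose Fourier transform is supported in $\{1<|\mathbf k|<2\}$. Let $\psi$ be its Laplacian, and set

$$W:=\theta^{-2}\,\psi_h*X=\theta^{-2}\,\psi_h*\xi_{n+1}.$$

Fix also $0\ne\chi\in C_c^\infty(0,1)$. Given $\delta\le1$ and $L\le1$, let $\lambda:=\delta\ell$ and $J:=\lfloor L/\lambda\rfloor$, and put $\chi_i(t):=\chi(t/\lambda-i)$ for $0\le i<J$.

**Lemma 5.1.** *There is $c_1>0$, and for every $A\in\mathbb N$ there is $\delta_A>0$, such that almost surely the following holds. For all dyadic $\delta\le\delta_A$ and $L\le1$, all sufficiently large $n$, and all $\gamma\in\Gamma_n(L,AL\theta^2)$,*

$$\frac1L\sum_{i<J}\Big|\int\chi_i\,W(\gamma)\,dt\Big|\ge c_1\delta^{-1/2}.$$

*Proof.* Condition on $\xi_0,\dots,\xi_n$. This fixes the family of arcs and does not affect $W$. Let

$$Y_i(\gamma):=(\ell\lambda)^{-1/2}\int\chi_iW(\gamma)\,dt=(h^{2\nu+1}\lambda)^{-1/2}\int\chi_i\,(\psi_h*\xi_{n+1})(\gamma)\,dt .$$

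Lemma 2.2 also holds for $\psi_h*\xi_{n+1}$, with the same proof. For $s\in\{\pm1\}^J$ and $\|\gamma-\gamma'\|_\infty\le\eta h$ with $\eta\le1$, it gives

$$\operatorname{Var}\big(s\cdot Y(\gamma)\big)\le CJ,\qquad\operatorname{Var}\big(s\cdot(Y(\gamma)-Y(\gamma'))\big)\le C\eta^2J.\tag{5.1}$$

For a lower bound, define $\Psi(|x|):=\int|\hat\psi(\mathbf k)|^2e^{i\mathbf k\cdot x}\,d\mathbf k$. The lower bound on $S$ yields

$$\operatorname{Var}Y_i(\gamma)\ge\frac c{h\lambda}\iint\chi_i(t)\chi_i(t')\,\Psi\big(|\gamma(t)-\gamma(t')|/h\big)\,dt'\,dt .$$

Substitute $t'=t+hr$. By (3.1), the argument of $\Psi$ is at least $2c_0|r|-1$. It also tends to $|r|$ as $n\to\infty$, locally uniformly in $r$ and uniformly in $t$ and $\gamma$. Since $h/\lambda\to0$, the right-hand side converges to $c\|\chi\|_{L^2}^2\int_{\mathbb R}\Psi(|r|)\,dr$. The last integral is $2\pi$ times the integral of $|\hat\psi|^2$ over a hyperplane through the origin. It is positive because $d\ge2$.

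For large $n$, the sum $\sum_i|Y_i(\gamma)|=\max_s s\cdot Y(\gamma)$ therefore has mean at least $3c_2J$. By (5.1) and concentration, it is smaller than $2c_2J$ with probability at most $2e^{-c_3J}$. The constants $c_2,c_3>0$ do not depend on $A$, $\delta$ or $L$.

To make this uniform in $\gamma$, note that the quantity in Lemma 3.2 satisfies

$$N:=\sqrt A\,L/\ell+n\le2\sqrt A\,\delta J$$

for large $n$. Split the family into $\exp(C\eta^{-3/2}N)$ cells of diameter at most $\eta h$, and choose an arc $\gamma_0$ in each cell. For fixed $s$, Dudley's bound shows that the supremum of $s\cdot(Y(\gamma)-Y(\gamma_0))$ over a cell has mean at most $C\sqrt{JN}$. This is at most $c_2J/2$ if $\delta_A$ is small. The supremum then exceeds $c_2J$ with probability at most $2e^{-cJ/\eta^2}$. We fix $\eta$ so that this is at most $2e^{-2J}$.

Consequently, $\sum_i|Y_i(\gamma)|\ge c_2J$ holds on the whole family, except with probability

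$$2\exp(C\eta^{-3/2}N)\big(e^{-c_3J}+2^Je^{-2J}\big).$$

For small $\delta_A$ this is at most $4e^{-cJ}$, which is summable in $n$. The claim follows because $J\lambda\ge L/2$ for large $n$. ∎

### 5.2 Loss of Entropy at Every Scale

Let $\omega(z):=(1+|z|^2)^{-d-1}$ and $\zeta:=\omega^2/\int\omega^2$, so that $|\nabla\zeta|\le C\zeta$. For a compactly supported probability measure $\sigma$ and $h=h_n$, define

$$M:=\zeta_h*\sigma,\qquad\Phi_n(x):=\sup\Big\{\Big|\frac{F_h*\sigma(x)}{M(x)}-\int F\Big|\;:\;F\in C^1(\mathbb R^d),\ |F|+|\nabla F|\le\zeta\Big\}.$$

Thus $\Phi_n(x)$ measures how far $\sigma$ is from uniform near $x$ at scale $h$. Let $H_n(\sigma):=-\sum_R\sigma(R)\log\sigma(R)$, where $R$ ranges over the dyadic cubes of side $h_n$.

**Lemma 5.2.** *For $1\le i\le n$,*

$$\int\Phi_n^{d+1}\,d\sigma\le C2^{-i}+C\big(2id\log2-H_{n+i}(\sigma)+H_{n-i}(\sigma)\big)^{1/2}.$$

*Proof.* Rescale so that $h=1$. Let $s_+$ and $s_-$ be the densities obtained by averaging $\sigma$ over dyadic cubes of side $2^{-i}$ and $2^i$, respectively. The expression in parentheses is the relative entropy of $s_+$ with respect to $s_-$. By Pinsker's inequality, it is at least $\frac12\|s_+-s_-\|_{L^1}^2$.

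For every admissible $F$,

$$\Big|F*\sigma-s_-\!\int F\Big|\le C2^{-i}M+\zeta*|s_+-s_-|+\int\zeta(z)\,|s_-(\cdot-z)-s_-|\,dz .$$

The last term has integral at most $C2^{-i}$. The same estimate applies to a fixed multiple of $\zeta$. Hence $\int\Phi_nM\,dx$ is bounded by the right-hand side of the claim.

Finally, $\Phi_n$ is bounded by $2$ and is $C$-Lipschitz, so $\Phi_n^{d+1}\le C\,\zeta*\Phi_n$. We conclude by $\int\zeta*\Phi_n\,d\sigma=\int\Phi_nM\,dx$. ∎

Let $r_0>0$, and let $L\le\min\{1/2,c\,r_0\}$ be dyadic. Here $c$ is so small that $\mathsf d(x,y)=\mathsf d_\Omega(x,y)$ whenever $x\in\Omega$, $\operatorname{dist}(x,\partial\Omega)\ge r_0$ and $|x-y|\le2L$. An *$(r_0,L,k)$-bundle* is a probability measure $Q$ on arcs $\gamma:[-L/2,3L/2]\to\Omega$ with two properties:

- the arcs stay at distance at least $r_0$ from $\partial\Omega$;
- there is one function $u$, $1$-Lipschitz for $\mathsf d_\Omega$, such that $\Delta_u(\gamma)\le h_k^\kappa$ for $Q$-a.e. $\gamma$.

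Its *occupation measure* $\sigma$ is the law of $\gamma(t)$, where $t$ is uniform in $[0,L]$ and independent of $\gamma$.

**Proposition 5.3.** *Almost surely there are $a_0>0$ and $j\in\mathbb N$ with the following property. For all $r_0$ and $L$ as above there is $n_0$ such that every $(r_0,L,k)$-bundle satisfies*

$$\|\Phi_n\|_{L^2(\sigma)}\ge a_0\qquad\text{for }n_0\le n\le k-j .$$

*Proof.* Let $\eta=2^{-j}$, with $j$ to be chosen. We write $x=\gamma(t)$, $\tau=\dot\gamma(t)$ and $D:=\ell\,\frac d{dt}$. The norms $\|\cdot\|_p$ refer to the probability measure $Q\otimes dt/L$ on pairs $(\gamma,t)$ with $t\in[0,L]$. Primes denote an independent copy of the pair, and $\langle\cdot\rangle'$ is the average over that copy.

Throughout, $n$ is large. The terms $o(1)$ tend to zero as $n\to\infty$, uniformly over bundles, for fixed $r_0,L,\eta$ and the parameter $\delta$ used below. The constants $K$ do not depend on these four parameters.

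Extend $u$ to a $C$-Lipschitz function on $\mathbb R^d$. Set $v:=\nabla u/w$ in $\Omega$ and $v:=0$ elsewhere, and let $\bar v:=v*\rho_{\eta h}$.

*1. Directions.* By Proposition 3.4 and Lemma 3.1(2), every dyadic radius $r\ge h_k$ satisfies

$$\Big\|\operatorname*{avg}_{z\in B_r}\big(1-v(x+z)\cdot\tau\big)\Big\|_1\le Kr^{4\nu/3}+K_{r_0,L}\,r^b .$$

For radii too large for that lemma, this holds because the left-hand side is at most $2$. Put $\mathcal A:=\int\omega_h(z)(1-v(x+z)\cdot\tau)\,dz$. Summing over radii and using $b>4\nu/3$, we obtain

$$\|\mathcal A\|_1\le K\theta^2,\qquad\|\tau-\bar v(x)\|_2\le K\eta^{2\nu/3}\theta.\tag{5.2}$$

Comparing both $\tau$ and $\tau'$ with $v$ on $B_h(x)$ gives

$$|\tau-\tau'|^2\le C\mathcal A+C\mathcal A'/\omega\big((x-x')/h\big).\tag{5.3}$$

On a cube $R$ of side $h$ we have $M\ge ch^{-d}\sigma(R)$. Summing over cubes yields

$$\int\frac{\omega_h(x-y)}{M(x)}\,d\sigma(x)\le C\qquad\text{for every }y\in\mathbb R^d.\tag{5.4}$$

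*2. Conservation of mass.* Let $\mu_Q$ be $1/L$ times the difference of the laws of $\gamma(0)$ and $\gamma(L)$. For $F\in\{\varphi,\zeta\}$, the fundamental theorem of calculus along the primed arc gives

$$D\big(F_h*\sigma(x)\big)=\theta^{-1}\big\langle(\nabla F)_h(x-x')\cdot(\tau-\tau')\big\rangle'+\ell\,F_h*\mu_Q(x).\tag{5.5}$$

After division by $M(x)$, the last term has $L^1$ norm at most $C\ell/L=o(1)$, by (5.4). Define

$$P:=\frac{\varphi_h*\sigma(x)}{M(x)},\qquad U:=\theta^{-1}\int\nabla\varphi(z)\cdot v(x-hz)\,dz .$$

Since $\varphi$ and $\nabla\varphi$ have integral zero, $|P|\le C\Phi_n(x)\le C$ and $|U|\le C\sqrt{\mathcal A}/\theta$. We claim that

$$\|DP+U\|_1\le K\eta^{2\nu/3}+K_\eta\|\Phi_n\|_2+o(1).\tag{5.6}$$

We have $DP=D(\varphi_h*\sigma)/M-P\,DM/M$. By Jensen's inequality and (5.3),

$$\Big(\frac{\langle\zeta_h(x-x')|\tau-\tau'|\rangle'}{M(x)}\Big)^2\le C\mathcal A+C\,\frac{\langle\omega_h(x-x')\mathcal A'\rangle'}{M(x)} .$$

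By (5.2) and (5.4), the right-hand side has $L^1$ norm at most $K\theta^2$. So (5.5) with $F=\zeta$ gives $\|P\,DM/M\|_1\le K\|\Phi_n\|_2+o(1)$.

In (5.5) with $F=\varphi$, we replace $\tau'$ by $\bar v(x')$. After division by $M$, this causes an $L^1$ error of at most $K\eta^{2\nu/3}$, by (5.2) and (5.4). The main term becomes $\theta^{-1}G_h*\sigma(x)/M(x)$, where

$$G(z):=\nabla\varphi(z)\cdot\big(\tau-\bar v(x-hz)\big).$$

The second factor of $G$ and its gradient in $z$ are bounded by $C_\eta(\mathcal A/\omega(z))^{1/2}$. Hence $|G|+|\nabla G|\le C_\eta\sqrt{\mathcal A}\,\zeta$, and

$$\Big|\frac{G_h*\sigma(x)}{M(x)}-\int G\Big|\le C_\eta\sqrt{\mathcal A}\,\Phi_n(x).$$

Finally, $|\nabla\varphi*\rho_\eta-\nabla\varphi|\le C\eta\,\omega$, so that

$$\int G=\int(\nabla\varphi*\rho_\eta)(z)\cdot\big(\tau-v(x-hz)\big)\,dz=-\theta U+O(\eta\sqrt{\mathcal A}).$$

Together with (5.2) and the Cauchy–Schwarz inequality, this proves (5.6).

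*3. The eikonal equation.* Let $\bar X:=X*\rho_h$ and

$$\tilde U:=\theta^{-1}e^{-\bar X(x)}\int\nabla\varphi(z)\cdot\nabla u(x-hz)\,dz .$$

In the integrals of this step, the region $|hz|\ge r_0$ contributes less than any power of $h$. Indeed, the kernels are Schwartz functions, and $\int|X(y)|(1+|y|)^{-d-1}dy<\infty$ almost surely. For $|hz|<r_0$ we have $\nabla u=wv$ at $x-hz$, and

$$|X(x-hz)-\bar X(x)|\le Ch^\beta(1+|z|).$$

As $h^\beta=o(\theta)$, it follows that $\|\tilde U-U\|_\infty=o(1)$. Similarly, $|D\bar X|\le C\ell h^{\beta-1}=o(1)$.

Differentiating and integrating by parts, we find

$$D\tilde U=\theta^{-2}e^{-\bar X(x)}\int\psi(z)\,\tau\cdot\nabla u(x-hz)\,dz-\tilde U\,D\bar X .$$

We insert $\tau\cdot\nabla u=w-w(1-v\cdot\tau)$. The second summand contributes $O(\mathcal A/\theta^2)$. For the first we use $\int\psi=0$ and

$$e^{-\bar X(x)}w(x-hz)=1+X(x-hz)-\bar X(x)+O\big(h^{2\beta}(1+|z|)^2\big).$$

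It therefore contributes $W(x)+o(1)$. By (5.2),

$$\|D\tilde U-W(x)\|_1\le K.\tag{5.7}$$

*4. Conclusion.* Write $W=(W-D\tilde U)+D(\tilde U+DP)-D^2P$ in the sense of distributions in $t$, and test with $\chi_i$. Since $|D\chi_i|\le C/\delta$ and $|D^2\chi_i|\le C/\delta^2$,

$$\sum_{i<J}\Big|\int\chi_iW(\gamma)\,dt\Big|\le C\int_0^L\big(|W-D\tilde U|+\delta^{-1}|\tilde U+DP|+\delta^{-2}|P|\big)\,dt .$$

By Proposition 3.4, $\gamma|_{[0,L]}\in\Gamma_n(L,AL\theta^2)$ for large $n\le k$, where the random integer $A$ does not depend on $r_0$ or $L$. We integrate with respect to $Q$ and use Lemma 5.1, (5.6) and (5.7). For dyadic $\delta\le\delta_A$ this gives

$$c_1\delta^{-1/2}\le K+K\delta^{-1}\eta^{2\nu/3}+K_\eta\delta^{-2}\|\Phi_n\|_2+o(1).$$

First choose $\delta$ with $c_1\delta^{-1/2}\ge K+3$. Then choose $\eta$ with $K\delta^{-1}\eta^{2\nu/3}\le1$. For large $n$ we obtain $\|\Phi_n\|_2\ge\delta^2/K_\eta=:a_0$. ∎

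**Corollary 5.4.** *Almost surely there is $a_1\in(0,1]$, independent of $r_0$, $L$ and $k$, such that every $(r_0,L,k)$-bundle satisfies*

$$H_k(\sigma)\le(d-a_1)\,k\log2+K_{r_0,L}.$$

*Proof.* The numbers $\iota_m:=d\log2-H_{m+1}+H_m$ are nonnegative. By Lemma 5.2 and Proposition 5.3, there are $i\in\mathbb N$ and $a_2>0$, depending only on $a_0$ and $d$, such that

$$\sum_{m=n-i}^{n+i-1}\iota_m\ge a_2\qquad\text{for }n_0+i\le n\le k-i-j .$$

Summing over $n$ gives $2i\sum_{m<k}\iota_m\ge a_2k-K_{r_0,L}$. Since $H_0\le C$, the claim follows. ∎

### 5.3 Dimension of the Flow and Rate of the Regularization

We can now prove the main results, with $a:=a_1/\kappa$.

**Theorem 5.5.** *Let Assumption 1.1 hold with $\nu<3/2$. Almost surely, for all marginals $\mu^\pm$, every solution of (BP) is concentrated on a Borel set of Hausdorff dimension at most $d-a$. In particular, it is singular with respect to Lebesgue measure.*

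*Proof.* Let $q$ be a solution and let $Q$ be as in Lemma 2.1, so that $\Delta_u=0$ for $Q$-a.e. arc. Consider the lower local dimension

$$\underline{\dim}(x):=\liminf_{r\to0}\frac{\log|q|(B_r(x))}{\log r}.$$

Suppose that for some $s>d-a_1$ the set $Z:=\{x\in\operatorname{int}\Omega:\underline{\dim}(x)>s\}$ has positive $|q|$-measure. Choose $\vartheta<1$ with $\vartheta s>d-a_1$.

A set of arcs of positive $Q$-measure spends positive time in $Z$. By Lebesgue's density theorem, each of these arcs has a subarc of dyadic length $2L$ whose middle half spends at least the fraction $\vartheta$ of its time in $Z$. We can choose this subarc with a rational starting time and at distance at least $r_0$ from $\partial\Omega$, where $r_0$ is rational and $L\le\min\{1/2,c\,r_0\}$.

There are countably many choices of these parameters, so one choice works for a set of arcs of positive measure. After normalization, the corresponding subarcs form an $(r_0,L,k)$-bundle for every $k$. Its occupation measure $\sigma$ is bounded by a multiple of $|q|$ and satisfies $\sigma(Z)\ge\vartheta$. Let $R_k(x)$ be the dyadic cube of side $h_k$ containing $x$. By Fatou's lemma,

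$$\liminf_{k\to\infty}\frac{H_k(\sigma)}{k\log2}\ge\int\liminf_{k\to\infty}\frac{-\log\sigma(R_k(x))}{k\log2}\,d\sigma(x)\ge\vartheta s .$$

This contradicts Corollary 5.4.

Hence $|q|$ is concentrated on $\partial\Omega\cup\{\underline{\dim}\le d-a_1\}$. The first set has dimension $d-1$. The second has dimension at most $d-a_1$ by Vitali's covering lemma. ∎

Corollary 5.4 also applies to arcs that are only almost minimizing. It therefore gives information on the regularized flows.

**Theorem 5.6.** *Let Assumption 1.1 hold with $\nu<3/2$. Almost surely, the following holds for all $1<\alpha<\frac d{d-1}$ and all marginals such that $\mu$ does not vanish in $\operatorname{int}\Omega$. There is $c_*>0$, depending on $w$, $\mu$ and $\alpha$, with*

$$V_\varepsilon-V_0\ge c_*\,\varepsilon^{\frac1{1+a(\alpha-1)}}\qquad\text{for }0<\varepsilon\le1 .$$

*Proof.* In this proof $c_*$ and $C_*$ may depend on $w$, $\mu$ and $\alpha$, but not on $\varepsilon$. Let $Q$ be the measure associated with $q_\varepsilon$ by Lemma 2.1. It has mass at most one, and

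$$\mathcal G:=V_\varepsilon-V_0=\int\Delta_u\,dQ+\frac\varepsilon\alpha\|q_\varepsilon\|_{L^\alpha}^\alpha>0.\tag{5.8}$$

Choose $\phi\in C_c^1(\operatorname{int}\Omega)$ with $\int\phi\,d\mu=2$. The arcs along which $\phi$ drops by at least $1$ from start to end have mass at least $m_0:=1/(2\|\phi\|_\infty)$. Each of them has an endpoint in $\operatorname{supp}\phi$ and length at least $1/\|\nabla\phi\|_\infty$. So each has an initial or final subarc of length $2L$ at distance at least $r_0$ from $\partial\Omega$. Here $r_0$ and $L$ are as in the definition of a bundle and do not depend on $\varepsilon$.

By (5.8) and Markov's inequality, those of these arcs with $\Delta_u\le2\mathcal G/m_0$ have mass at least $m_0/2$. If $2\mathcal G/m_0>1$, there is nothing to prove. Otherwise let $k$ be the largest integer with $h_k^\kappa\ge2\mathcal G/m_0$. After normalization, the selected subarcs form an $(r_0,L,k)$-bundle with $\sigma\le C_*|q_\varepsilon|$. Jensen's inequality and Corollary 5.4 give

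$$C_*\|q_\varepsilon\|_{L^\alpha}^\alpha\ge h_k^{-d(\alpha-1)}\sum_R\sigma(R)^\alpha\ge h_k^{-d(\alpha-1)}e^{-(\alpha-1)H_k(\sigma)}\ge c_*h_k^{-a_1(\alpha-1)}\ge c_*\mathcal G^{-a(\alpha-1)} .$$

Inserting this into (5.8) yields $\mathcal G^{1+a(\alpha-1)}\ge c_*\varepsilon$. ∎

## 6 Conclusion & Outlook

For lognormal costs of smoothness below $3/2$, no pair of distinct marginals has an optimal flow with a density. Smoothing the marginals therefore cannot replace the $L^\alpha$ penalty of [16], and the regularized values converge more slowly than linearly. Above $3/2$, and away from the boundary, the $L^p$ bounds and the linear rate known for constant cost remain valid.

We have not settled the critical case $\nu=3/2$. There $\ell$ no longer tends to zero as a power of $h$, and neither argument applies. Our proof also gives no explicit value for $a$. It remains open whether, below the threshold, optimal flows are concentrated on countably many curves.

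## Appendix: Proof of Lemma 3.2

Let $h=h_n$, and take an $h^2$-net of $\Omega$ with at most $Ch^{-2d}$ points. It suffices to cover those arcs in $\Gamma_n(L,E)$ that start within $h^2$ of a given net point $x_0$. Let $u:=\mathsf d_n(x_0,\cdot)$, and let $v:=\nabla u/w_n$ in $\widehat\Omega$ and $v:=0$ elsewhere. For such an arc define $F\ge0$ by

$$F(t)^2:=\operatorname*{avg}_{z\in B_h}|v(\gamma(t)+z)-\dot\gamma(t)|^2\le4 .$$

Lemma 3.1(2) gives

$$\int_r^{L-r}F^2\,dt\le C(E+h^2/r)\qquad\text{for }h/c_0\le r\le L/2.\tag{A.1}$$

The smooth field $\bar v:=v*\rho_{h/2}$ does not depend on $\gamma$. It satisfies

$$|\bar v(y)-\dot\gamma(t)|\le C_1F(t)\qquad\text{whenever }|y-\gamma(t)|\le h/2.\tag{A.2}$$

*1. Partition.* Starting from $[0,L]$, bisect an interval $I$ whenever $C_1\int_IF>\eta h/4$. A bisected interval has length $\lambda\ge\eta h/(8C_1)$, so there are at most $C(n+\log(1/\eta))$ generations. It also satisfies $\int_IF^2\ge c\eta^2h^2/\lambda$.

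In the generation of length $\lambda$, take $r:=8C_1\lambda/(c_0\eta)\ge h/c_0$. At most $C/\eta$ intervals of this generation are not contained in $[r,L-r]$. By (A.1), the number of bisected intervals in this generation is therefore at most

$$\frac C\eta+\min\Big\{\frac L\lambda,\ \frac{C\lambda E}{\eta^2h^2}\Big\}.$$

Summing over generations shows that the final partition has at most

$$J:=C\eta^{-3/2}\big(\sqrt{LE}/h+n\big)$$

intervals. Each partition is encoded by a binary tree, so at most $C^J$ partitions can occur.

*2. Tracking.* We construct a piecewise continuous curve $y$ that solves $\dot y=\bar v(y)$ on each interval of the partition. At each left endpoint we shift $y$ by a vector of the lattice $\frac{\eta h}{4d}\mathbb Z^d$, so that afterwards $|y-\gamma|<\eta h/4$. The first shift starts from the origin.

By (A.2) and the stopping rule, $|y-\gamma|$ cannot reach $\eta h/2$ on the interval. Hence there are at most $C$ possibilities for each shift after the first, and at most $(C/\eta h)^d$ for the first. In total, at most $e^{CJ}$ curves $y$ occur. Two arcs with the same curve $y$ are within $\eta h$ of each other, which proves the lemma. ∎
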